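# Superconsistent estimation of spatial dependence from curves of arbitrary distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that superconsistent estimation of spatial dependence in functional data requires no Gaussianity, moments or eigenvalue conditions. We consider $n$ curves obtained by applying a spatial filter with one unknown scalar parameter to exchangeable innovation curves. The filter must be smooth, well conditioned and identifiable. This covers Gaussian functional conditional autoregressions and functional simultaneous autoregressions on graphs of bounded degree, away from the boundary of the parameter space. We establish four results.

1. If the curves span a space of dimension $r\to\infty$, an estimator with no tuning parameter has error $O_p((nr)^{-1/2})$, uniformly over innovation laws. Exact confidence sets of the same order exist.
2. For $r\ge\log^5 n$, its mean squared error attains the local asymptotic minimax constant.
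3. For linearly independent curves, the error is $O_p((1+q)/n)$ after any adversarial perturbation of rank $q$. Superconsistency under such perturbations is possible exactly when $q=o(\sqrt n)$.
4. In the row-normalized simultaneous model with independent, identically distributed innovations, a modified estimator has error $O_p(1/n)$ for every infinite-dimensional innovation law.

## 1 Introduction

Areal data often consist of one curve per region, such as a year of pollution measurements for each county. Dependence between neighboring regions is usually summarized by one autoregressive parameter $\eta$ (Besag, 1974; Cliff and Ord, 1981). With a scalar response at each of $n$ locations, the usual rate for estimating $\eta$ is $\sqrt n$ (Lee, 2004).

Kim (2026) introduced a class of functional conditional autoregressive (FCAR) models and observed that curves can carry much more information about $\eta$. That paper maximizes a likelihood built from $p$ principal component scores and reports the superconsistent rate $\sqrt{np}$. It assumes an eigengap condition and $p^3/n\to0$, so the rate stays below $n^{2/3}$. Theory for non-Gaussian curves, covariates and operator-valued dependence is left open.

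The reasoning behind that rate is Gaussian: uncorrelated scores are independent, so they supply $p$ replicates of the spatial field. For other curves this can fail completely. If a curve is a fixed shape with a random time shift, all of its scores are functions of one random variable. It is therefore unclear whether superconsistency belongs to functional data or only to a correctly specified Gaussian model.

The goal of this paper is to settle that question. What governs the rate is the dimension $r$ of the linear span of the curves. Take any $n$ innovation curves of rank $r$, assign them to the locations at random, and apply the spatial filter. For large $r$, this randomization alone determines $\eta$ to within $(nr)^{-1/2}$. We also identify the exact constant: in the worst case the sample is worth about

$$
r-\frac{r^2}{n}+\frac{r^3}{3n^2}
$$

scalar fields.

Rank also governs robustness. An omitted covariate, an unobserved factor and an outlying curve each change the data by rank one. For linearly independent curves, each moves our estimator by $O(1/n)$, however large it is. We prove a matching lower bound for adversarial perturbations whose rank is at least of order $\log^2n$.

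Several earlier results are related. Lee and Yu (2010) obtain the rate $\sqrt{nT}$ in spatial panels with $T$ periods, assuming errors that are independent over time and have finite moments. Yang and Lee (2017) treat multivariate simultaneous autoregressions of fixed dimension. Hoshino (2024) estimates a dependence operator in a functional simultaneous autoregressive (FSAR) model. Our method is closest to Hoff (2016), who shows that the column span of a data matrix is maximal invariant under nonsingular transformations of its columns. That invariant is constant when the rows are linearly independent, which is the typical case for curves. We use a nested sequence of column spans, which remains informative.

Three ingredients of the estimator are borrowed. Its weights are those of the triangular-equivariant covariance estimator of James and Stein (1961). Deleting the diagonal of a quadratic moment is a device of Kelejian and Prucha (2010) and Lin and Lee (2010). Randomization moments of spatial statistics appear in Mantel (1967) and Cliff and Ord (1981). All proofs are in the supplementary material at the end.

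## 2 Functional autoregressions with exchangeable innovations

Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space. We observe $Y=(Y_1,\dots,Y_n)^\top\in\mathbb H^n$, where $Y_i$ is the curve at location $i$. Matrices act on the location index. The model is

$$
M_\eta Y=\varepsilon, \tag{1}
$$

where $\{M_t:t\in\Theta\}$ is a known family of invertible $n\times n$ matrices and $\Theta$ is a compact interval. The true value $\eta$ lies in a fixed compact interval $\Theta_0$ of positive length in the interior of $\Theta$. The innovations $\varepsilon_i$ need not be centered, so (1) includes an unknown intercept curve.

The *rank* of $Y$ is $r=\dim\operatorname{span}\{Y_1,\dots,Y_n\}$. It is observed, and it equals the rank of $\varepsilon$.

We have two examples in mind. Let $W$ be the binary symmetric neighborhood matrix of a graph, and let $D$ be either the identity or the diagonal matrix of degrees. Put $\widetilde W=D^{-1/2}WD^{-1/2}$ and define

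$$
\text{FCAR:}\quad M_t=(I-t\widetilde W)^{1/2}D^{1/2},
\qquad\qquad
\text{FSAR:}\quad M_t=I-tD^{-1}W. \tag{2}
$$

With independent centered Gaussian innovations of covariance $\Gamma$, the first filter gives the Gaussian field with covariance $(D-\eta W)^{-1}\otimes\Gamma$. The two choices of $D$ give the two FCAR specifications of Kim (2026). With other square-integrable independent, identically distributed (i.i.d.) innovations the covariance has the same form, although the conditional means need not be linear. The second filter gives the simultaneous model $Y=\eta D^{-1}WY+\varepsilon$.

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The matrix $B^\circ$ is $B$ with its diagonal set to zero. A dot denotes differentiation in $t$.

## 3 Estimation

Fix an orthonormal basis $\psi_1,\psi_2,\dots$ of $\mathbb H$ and put $\mathbb H_k=\operatorname{span}\{\psi_1,\dots,\psi_k\}$. The estimator depends on this basis, but none of our bounds do. For $f\in\mathbb H$, write $Y(f)=(\langle Y_i,f\rangle)_{i\le n}\in\mathbb R^n$.

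Run through $Y(\psi_1),Y(\psi_2),\dots$ and discard each vector that lies in the span of its predecessors. Exactly $r$ vectors $y_1,\dots,y_r$ remain. Let $X_j=[y_1,\dots,y_j]$, and let $H_j(t)$ be the orthogonal projector onto the column span of $M_tX_j$. Define

$$
\omega_j=\frac2n\quad(j<r),\qquad \omega_r=\frac{n-r+1}{n},\qquad
\Phi(t)=\sum_{j=1}^r\omega_jH_j(t).
$$

The nonzero eigenvalues of $\Phi(t)$ are $\phi_j=(n+r+1-2j)/n$ for $j\le r$. The corresponding eigenvectors are the Gram–Schmidt vectors of $M_tX_r$.

A preliminary estimate comes from the contrast

$$
F(t)=\sum_{j=1}^r\omega_j\Big\{\log\det(X_j^\top M_t^\top M_tX_j)-\frac jn\log\det(M_t^\top M_t)\Big\}.
$$

For centered Gaussian curves, $-nF/2$ is the log-likelihood of the nested column spans, up to a term free of $t$ (Section S4). With $G_t=\dot M_tM_t^{-1}$,

$$
\dot F(t)=2\operatorname{tr}\big[G_t\{\Phi(t)-(r/n)I\}\big]. \tag{3}
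$$

The diagonal of $\Phi$ consists of weighted leverages, which can vary widely for non-Gaussian curves. We remove their contribution. Let $\mathcal S$ be the space of symmetric matrices with zero diagonal and entries summing to zero, and let $A_t$ be the orthogonal projection of $G_t$ onto $\mathcal S$. Thus $A_t$ is obtained by symmetrizing $G_t$, deleting the diagonal, and centering the remaining entries. Our estimating function is

$$
U(t)=\operatorname{tr}\{A_t\Phi(t)\}.
$$

**Algorithm 1.**

1. Extract $y_1,\dots,y_r$ from the basis coefficients of the curves.
2. Compute a minimizer $\tilde\eta$ of $F$ over $\Theta$.
3. Return the zero $\hat\eta$ of $U$ in $\Theta$ that is nearest to $\tilde\eta$. If there is none, return $\tilde\eta$.

Ties are resolved by taking the smallest value. Given the matrices determined by the model, each evaluation of $F$ and $U$ takes one QR decomposition. No covariance operator is estimated and no truncation level is chosen.

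**Remark 1.** If the curves are recorded at a common finite grid, the recorded values also satisfy (1). Algorithm 1, Theorem 1, Theorem 3(a) and Corollary 2 then apply with grid values in place of basis coefficients.

## 4 Asymptotic theory

We work with an expanding lattice, so $M_t$ depends on $n$. The only assumption on the curves is the following.

**(C1)** The innovations $\varepsilon_1,\dots,\varepsilon_n$ are exchangeable.

This allows i.i.d. curves of any law, as well as a random ordering of any fixed collection of curves. Since the rank does not depend on the ordering, (C1) also holds conditionally on $r$.

The filter satisfies two assumptions, with constants $C_0,c_0>0$ that do not depend on $n$.

**(D1)** The map $t\mapsto M_t$ has three continuous derivatives. On $\Theta$, these derivatives, $M_t$ and $M_t^{-1}$ all have spectral norm at most $C_0$.

**(D2)** The matrix $T_{t,\eta}=(M_tM_\eta^{-1})^\top(M_tM_\eta^{-1})$ satisfies $\|T_{t,\eta}^\circ\|_{\rm F}^2\ge c_0n(t-\eta)^2$ for all $t,\eta\in\Theta$.

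Assumption (D1) keeps the model away from a spatial unit root. Assumption (D2) says that a change of parameter cannot be imitated by rescaling individual innovations.

**Proposition 1.** *Suppose that every location has between $1$ and $\Delta$ neighbors, with $\Delta$ fixed. Suppose also that the smallest eigenvalue of $I-t\widetilde W$ is bounded below by a positive constant, uniformly in $n$ and $t\in\Theta$. Then both filters in (2) satisfy (D1) and (D2).*

**Remark 2.** The central limit theorem of Kim (2026) assumes that $(I-\eta W)^{-1}$ is bounded in Frobenius norm. The eigenvalues of $I-\eta W$ are positive with mean one, so that norm is at least $\sqrt n$. This is why (D1) uses the spectral norm. Our proofs use no result of that paper.

Assumptions (D1) and (D2) are in force from now on. The letters $c,C$ denote positive constants depending only on $C_0,c_0,\Theta,\Theta_0$, and $n$ is assumed to exceed such a constant. Define

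$$
m_{n,r}=r-\frac{r^2}{n}+\frac{r(r^2-1)}{3n^2},
\qquad
\mathcal I_{n,r}(\eta)=2m_{n,r}\|A_\eta\|_{\rm F}^2 .
$$

We show in Section S2 that $cnr\le\mathcal I_{n,r}(\eta)\le Cnr$. Up to a bounded term, $2\|A_\eta\|_{\rm F}^2$ is the off-diagonal part of the Fisher information in one scalar Gaussian field. Hence $m_{n,r}$ is an effective number of replicates.

**Theorem 1.** *Suppose that (C1) holds, and condition on the rank $r\ge1$. There is an event $\mathcal E$, determined by $Y$ and $\eta$, such that*

$$
\mathsf P(\mathcal E^c)\le Ce^{-cr^{1/4}},
\qquad
\mathsf E\big[(\hat\eta-\eta)^2\,1_{\mathcal E}\big]\le\frac{1+Cr^{-1/4}}{\mathcal I_{n,r}(\eta)} .
$$

*In particular, $\mathsf E(\hat\eta-\eta)^2\le\{1+o(1)\}/\mathcal I_{n,r}(\eta)$ uniformly over $r\ge\log^5n$, $\eta\in\Theta_0$ and exchangeable laws of rank $r$.*

Call a law $\mu$ on $\mathbb H$ *infinite-dimensional* if no finite-dimensional subspace has probability one. Put

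$$
\gamma(\mu)=1-\sup\{\mu(V):V\text{ is a finite-dimensional subspace}\}.
$$

The case $\gamma(\mu)=1$ is the one in which independent draws are almost surely linearly independent.

**Corollary 1.** *Let the innovations be i.i.d. with law $\mu$.*

*(a) If $\mu$ is infinite-dimensional, then $\hat\eta-\eta=o_p(n^{-1/2})$.*

*(b) If $\gamma(\mu)>0$, then $\mathsf E(\hat\eta-\eta)^2=O(n^{-2})$.*

*(c) Uniformly over all $\mu$ with $\gamma(\mu)=1$,*

$$
\mathsf E(\hat\eta-\eta)^2\le\frac{3+o(1)}{2n\|A_\eta\|_{\rm F}^2}.
$$

For example, take the degree-normalized FCAR filter on the four-neighbor torus at $\eta=0$. Then $\|A_0\|_{\rm F}^2\sim n/16$, and the bound in (c) is asymptotic to $24/n^2$.

The constant in Theorem 1 cannot be improved. Let $\mathcal P_r$ consist of the laws of $R\zeta$, where $R$ is a positive random variable and $\zeta$ is an independent centered Gaussian curve. The covariance of $\zeta$ is required to have rank $r$ if $r<n$, and infinite rank if $r=n$. A sample of size $n$ from such a law has rank $r$ almost surely.

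**Theorem 2.** *Let $1\le r\le n$ and $[\eta_0-h,\eta_0+h]\subset\Theta_0$. With i.i.d. innovations of law $\mu$, every estimator $\bar\eta$ satisfies*

$$
\sup_{|\eta-\eta_0|\le h}\ \sup_{\mu\in\mathcal P_r}\mathsf E(\bar\eta-\eta)^2
\ge\frac1{(1+Cr^{-1/4}+Ch)\,\mathcal I_{n,r}(\eta_0)+\pi^2/h^2}.
$$

*If each $G_t$ has constant diagonal, the supremum may be restricted to Gaussian laws.*

Suppose that $r\ge\log^5n$, $h\to0$ and $nrh^2\to\infty$. By Theorems 1 and 2, the local minimax risk over all exchangeable laws of rank $r$ is asymptotic to $1/\mathcal I_{n,r}(\eta_0)$, and $\hat\eta$ attains it. For the filters (2) on a torus, $G_t$ has constant diagonal. There, dropping the Gaussian assumption does not change the asymptotic minimax risk.

We next allow the model to be wrong. Suppose that $Y$ follows (1) but we observe $Y^*$, where $Y^*-Y$ has rank at most $q$. The perturbation may be of any size and may depend on $Y$. Examples include:

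- a mean $\sum_{l\le q}x_{il}\beta_l$ with curves $\beta_l$ and arbitrary covariates or factor loadings $x_{il}$, observed or not;
- replacement of $q$ curves by arbitrary outliers;
- an FSAR model whose dependence operator is $\eta\,\mathrm{Id}+K$, where $K$ is an unknown operator on $\mathbb H$ of rank at most $q$.

In the last example, every entry of $M_\eta(Y^*-Y)$ lies in the range of $K$.

**Theorem 3.**

*(a) On the event $\mathcal E$ of Theorem 1, simultaneously for all $Y^*\in\mathbb H^n$,*

$$
|\hat\eta(Y^*)-\hat\eta(Y)|\le C\,\frac{\operatorname{rank}(Y^*-Y)}{r}.
$$

*(b) Let $C\log^2n\le q\le n$. For every estimator $\bar\eta$, there are $\eta\in\Theta_0$, i.i.d. Gaussian innovations with covariance of infinite rank, and a random $Y^*$ with $\operatorname{rank}(Y^*-Y)\le q$, such that*

$$
\mathsf P\{|\bar\eta(Y^*)-\eta|\ge cq/n\}\ge1/3.
$$

For linearly independent curves, $\hat\eta$ thus has error $O_p((1+q)/n)$ without knowing $q$. This order is optimal for bounded $q$ and for $q\ge C\log^2n$. In particular, a uniform error of $o_p(n^{-1/2})$ is attainable if and only if $q=o(\sqrt n)$.

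Corollary 1 does not give the rate $n$ when $\gamma(\mu)=0$, that is, when $\mu$ is carried by countably many finite-dimensional subspaces. In the simultaneous model these laws permit exact recovery.

**Theorem 4.** *Consider the FSAR filter with $D$ the degree matrix, all degrees between $1$ and $\Delta$, and $\Theta\subset(-1,1)$. There is an estimator $\eta^\dagger$, not depending on $\mu$, such that*

$$
\eta^\dagger-\eta=O_p(1/n)
$$

*whenever the innovations are i.i.d. with a fixed infinite-dimensional law $\mu$. If in addition $\gamma(\mu)=0$, then $\mathsf P(\eta^\dagger=\eta)\to1$.*

Finally, Theorem 1 yields exact inference in model (1). For $t\in\Theta_0$, let $p(t)$ be the fraction of permutation matrices $\Pi$ for which

$$
|\hat\eta(M_t^{-1}\Pi M_tY)-t|\ge|\hat\eta(Y)-t| .
$$

For $\kappa\in(0,1)$, put $\mathcal C=\{t\in\Theta_0:p(t)>\kappa\}$.

**Corollary 2.** *Under (C1), $\mathsf P(\eta\in\mathcal C)\ge1-\kappa$ for every $n$. There is also a constant $r_0(\kappa)$ such that, for every data set of rank $r\ge r_0(\kappa)$,*

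$$
\mathcal C\subset\{t:|t-\hat\eta|\le C(\kappa nr)^{-1/2}\}.
$$

If $0\in\Theta_0$, we may reject $H_0:\eta=0$ when $0\notin\mathcal C$. This test has level at most $\kappa$ under every exchangeable law. Its power tends to one whenever $r\to\infty$ and $\sqrt{nr}\,|\eta|\to\infty$.

## 5 Conclusion

For a stable and identifiable spatial filter, superconsistency follows from exchangeability of the innovations and growth of their rank. The rank determines the distribution-free minimax risk. For linearly independent curves, the rate $n$ also survives any bounded number of omitted covariates, factors or outliers.

Several questions remain. Independent measurement error added after filtering has high rank and is not covered. Nor do we cover parameters approaching a spatial unit root, or general heterogeneity of the innovation laws across locations. For $1\ll q\ll\log^2n$, our upper and lower bounds differ by a factor of at most $C\log^2n$. The estimator in Theorem 4 uses a combinatorial search, and we make no claim about its computational cost.

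## Supplementary material

### S1 Proof of Proposition 1

The matrices $D$, $D^{-1}$, $\widetilde W$ and $(I-t\widetilde W)^{-1}$ have bounded spectral norm, which gives (D1).

Let $B$ be symmetric, and let $g$ satisfy $|g(x)-g(y)|\ge a|x-y|$ on its spectrum. Working in an eigenbasis of $B$ gives $\|g(B)S-Sg(B)\|_{\rm F}\ge a\|BS-SB\|_{\rm F}$ for every $S$. If $S$ is diagonal with independent random signs, then $\mathsf E\|BS-SB\|_{\rm F}^2=2\|B^\circ\|_{\rm F}^2$. Therefore

$$
\|g(B)^\circ\|_{\rm F}\ge a\|B^\circ\|_{\rm F}. \tag{S1}
$$

Take $g(x)=(1-tx)/(1-\eta x)$. Since $\|\widetilde W\|_{\rm F}^2\ge n/\Delta^2$, (S1) gives $\|g(\widetilde W)^\circ\|_{\rm F}\ge c\sqrt n\,|t-\eta|$. For the FCAR filter, $T_{t,\eta}=g(\widetilde W)$, so (D2) holds.

For the FSAR filter, $T_{t,\eta}=DB^2D$ with $B=D^{-1/2}g(\widetilde W)D^{-1/2}\succeq cI$. A second application of (S1), with the function $x^2$, proves (D2). ∎

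### S2 Randomly permuted projectors

Write $m=m_{n,r}$. Direct summation gives $\sum_j\omega_j\le2$, $\sum_jj\omega_j=\sum_j\phi_j=r$ and $\sum_j\phi_j^2=m+r^2/n$. Moreover, $\sum_jj^2\omega_j=\sum_j(2j-1)\phi_j$ and $2j-1=n+r-n\phi_j$. It follows that

$$
\Big\|\Phi(t)-\frac rnI\Big\|_{\rm F}^2=m=\sum_{j=1}^r\omega_j\,j\Big(1-\frac jn\Big),
\qquad \frac r4\le m\le r. \tag{S2}
$$

Projection onto $\mathcal S$ increases the spectral norm by at most an absolute factor. Hence $A_t$, $\dot A_t$ and $\ddot A_t$ are bounded. Write $G^s_t=(G_t+G_t^\top)/2$. The mean off-diagonal entry of $G_t^s$ is $O(1/n)$, so

$$
\|A_t\|_{\rm F}^2=\|(G_t^s)^\circ\|_{\rm F}^2+O(1). \tag{S3}
$$

Letting $t\to\eta$ in (D2) gives $4\|(G_\eta^s)^\circ\|_{\rm F}^2\ge c_0n$. Thus $cn\le\|A_\eta\|_{\rm F}^2\le Cn$ and $cnr\le\mathcal I_{n,r}(\eta)\le Cnr$.

By (C1), $\varepsilon$ has the same law as $\Pi\varepsilon$, where $\Pi$ is an independent uniform permutation matrix. We may therefore assume that $\varepsilon=\Pi e$ for a fixed $e\in\mathbb H^n$ of rank $r$. Multiplication by an invertible matrix does not change which coefficient vectors Algorithm 1 discards. Consequently,

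$$
H_j(\eta)=\Pi H_j^0\Pi^\top
$$

for fixed nested projectors $H_j^0$ of rank $j$.

Call a real function $\Psi$ on orthogonal projectors *regular* if $\Psi(0)=0$ and $|\Psi(H)-\Psi(H')|\le C\|H-H'\|_*$. Put

$$
S_\Psi(t)=\sum_{j=1}^r\omega_j\Psi(H_j(t)).
$$

When $A$ and $B$ have bounded spectral norm, $\operatorname{tr}(BH)$ and $\operatorname{tr}(AHBH)$ are regular.

**Lemma S1.** *If $\Psi$ is regular, then $\mathsf P\{|S_\Psi(\eta)-\mathsf ES_\Psi(\eta)|>x\sqrt r\}\le Ce^{-cx}$ for all $x>0$.*

*Proof.* The random transposition walk has spectral gap $2/(n-1)$ (Diaconis and Shahshahani, 1981). The concentration inequality implied by a spectral gap (Ledoux, 2001, Theorem 3.3) then reads as follows. If $\sum_\tau\{f(\tau\Pi)-f(\Pi)\}^2\le ns^2$ for every $\Pi$, where the sum is over transpositions, then $\mathsf P(|f-\mathsf Ef|>xs)\le Ce^{-cx}$.

The transposition of $i$ and $k$ is $\tau=I-uu^\top$, where $u$ is the difference of the two coordinate vectors. Since $\tau H\tau-H=-uu^\top H\tau-Huu^\top$, we have $\|\tau H\tau-H\|_*\le2\sqrt2\,\|Hu\|$. The projectors are nested, so $\tau$ changes $S_\Psi(\eta)$ by at most $C\|H_r(\eta)u\|$. Finally, $\sum_\tau uu^\top=nI-\mathbf 1\mathbf 1^\top$, which gives $\sum_\tau\|H_r(\eta)u\|^2\le nr$. ∎

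**Lemma S2.** *Let $H=\Pi H^0\Pi^\top$, where $H^0$ is a projector of rank $j$. Let $\|A\|,\|B\|\le C$, with $A$ symmetric and of zero diagonal. Then, uniformly in $H^0$,*

$$
\mathsf E\operatorname{tr}(BH)=\frac jn\operatorname{tr}B+O(1),
$$

$$
\mathsf E\operatorname{tr}\{A(I-H)BH\}=\frac jn\Big(1-\frac jn\Big)\operatorname{tr}(AB)+O(1).
$$

*Proof.* We have $\mathsf EH=(j/n)I+a(\mathbf 1\mathbf 1^\top-I)$ with $|a|\le1/(n-1)$. This gives the first claim. For the second, it remains to show that

$$
\mathsf E\operatorname{tr}(AHBH)=(j/n)^2\operatorname{tr}(AB)+O(1).
$$

We use the standard expansion over coincidences of indices (see Male, 2020). For a partition $\sigma$ of $\{1,2,3,4\}$, consider the quadruples $(i_1,\dots,i_4)$ whose pattern of equalities is exactly $\sigma$. Let $\alpha_\sigma$ be the sum of $A_{i_1i_2}B_{i_3i_4}$ over these quadruples, and let $\beta_\sigma$ be the sum of $H^0_{i_2i_3}H^0_{i_4i_1}$. Then

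$$
\mathsf E\operatorname{tr}(AHBH)=\sum_\sigma\frac{\alpha_\sigma\beta_\sigma}{n(n-1)\cdots(n-|\sigma|+1)} .
$$

If some block meets both $\{1,2\}$ and $\{3,4\}$, then $\alpha_\sigma=O(n)$. To see this, first allow different blocks to take equal values. The sum becomes $\operatorname{tr}(AB)$, or $\operatorname{tr}(AB^\top)$, or an inner product of two vectors of row sums, column sums or diagonal entries. Each is $O(n)$. Inclusion–exclusion over coarser partitions restores the distinctness condition.

For all other partitions, the same argument gives $\alpha_\sigma=O(n^2)$. These bounds also hold for $\beta_\sigma$, with the pairs $\{2,3\}$ and $\{4,1\}$. There are four cases.

- With four blocks, the contribution is $O(n^4/n^4)$.
- With three blocks, at least one of $\alpha_\sigma,\beta_\sigma$ is $O(n)$, so the contribution is $O(1)$.
- With two blocks other than $12|34$ and $23|41$, both are $O(n)$, so the contribution is $O(1)$.
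- The partition $12|34$ and the one-block partition contribute zero, because $A$ has zero diagonal.

Only $23|41$ remains. It contributes

$$
\operatorname{tr}(AB)\,\frac{j^2-\sum_i(H^0_{ii})^2}{n(n-1)}=(j/n)^2\operatorname{tr}(AB)+O(1).\qquad∎
$$

The next lemma is the source of superconsistency. A regular statistic can have variance of order $r$, but the variance of $U(\eta)$ is at most of order $r/n$.

**Lemma S3.** *We have $\mathsf EU(\eta)=0$ and $\mathsf EU(\eta)^2\le(1+C/r)\,\mathcal I_{n,r}(\eta)/n^2$.*

*Proof.* The matrix $\mathsf E\Phi(\eta)$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$, both orthogonal to $\mathcal S$. This gives the mean.

Let $B$ be the projection of $\sum_j\omega_jH_j^0$ onto $\mathcal S$. Then $U(\eta)=\operatorname{tr}(A_\eta\Pi B\Pi^\top)$. Also $\|B\|\le C$, and $\|B\|_{\rm F}^2\le m$ by (S2).

Write $\mathcal S=\mathcal S_1\oplus\mathcal S_2$, where $\mathcal S_2$ consists of the matrices with zero row sums. Under conjugation by permutations, these are the inequivalent, absolutely irreducible representations indexed by $(n-1,1)$ and $(n-2,2)$. Their dimensions are $n-1$ and $n(n-3)/2$. Denoting components by superscripts, Schur orthogonality gives

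$$
\mathsf EU(\eta)^2=\frac{\|A_\eta^{(1)}\|_{\rm F}^2\|B^{(1)}\|_{\rm F}^2}{n-1}
+\frac{2\|A_\eta^{(2)}\|_{\rm F}^2\|B^{(2)}\|_{\rm F}^2}{n(n-3)} .
$$

With $x=B\mathbf 1$, the off-diagonal entries of $B^{(1)}$ are $(x_i+x_k)/(n-2)$. Thus $\|B^{(1)}\|_{\rm F}^2=2\|x\|^2/(n-2)\le C$, and the same bound holds for $A_\eta^{(1)}$. Hence

$$
\mathsf EU(\eta)^2\le \frac Cn+\frac{\mathcal I_{n,r}(\eta)}{n(n-3)}.
$$

The claim follows from $\mathcal I_{n,r}(\eta)\ge cnr$. ∎

### S3 Proofs of Theorem 1, Theorem 3(a) and the corollaries

**Proof of Theorem 1.** For bounded $r$, take $\mathcal E=\varnothing$ and enlarge $C$. We may therefore assume that $r$ is large.

*Step 1: the slope of $U$.* Differentiating the projector gives

$$
\dot H_j=(I-H_j)G_tH_j+H_jG_t^\top(I-H_j).
$$

Hence $H_j$, $\dot H_j$ and $\ddot H_j$ have nuclear norm at most $Cr$. For every data set of rank $r$, therefore,

$$
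|\dot F(t)|\le Cr,\qquad|\ddot U(t)|\le Cr\qquad(t\in\Theta). \tag{S4}
$$

Moreover, $\dot U(\eta)=S_\Psi(\eta)$ for the regular function

$$
\Psi(H)=\operatorname{tr}(\dot A_\eta H)+2\operatorname{tr}\{A_\eta(I-H)G_\eta H\}.
$$

We have $\operatorname{tr}\dot A_\eta=0$ and $\operatorname{tr}(A_\eta G_\eta)=\|A_\eta\|_{\rm F}^2$. Lemma S2 and (S2) give

$$
\mathsf E\dot U(\eta)=b+O(1),\qquad b=\mathcal I_{n,r}(\eta)/n\ge cr .
$$

By Lemmas S1 and S3, outside an event of probability $Ce^{-cr^{1/4}}$,

$$
|U(\eta)|\le r^{3/4},\qquad|\dot U(\eta)-b|\le r^{3/4}. \tag{S5}
$$

By (S4), we can fix a small constant $\delta>0$ such that $[\eta-\delta,\eta+\delta]\subset\Theta$ and (S5) implies $\dot U\ge b/2$ on this interval.

*Step 2: the preliminary estimate.* Fix $t$ and write $T=T_{t,\eta}$. By (D1), $cI\preceq T\preceq CI$. Let the columns of $Q_j$ be an orthonormal basis of the range of $H_j(\eta)$. Then

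$$
F(t)-F(\eta)=\sum_j\omega_j\Big\{\log\det(Q_j^\top TQ_j)-\frac jn\operatorname{tr}\log T\Big\}.
$$

Write $T$ in blocks corresponding to the range and kernel of a projector $H$. For $s\ge0$, block inversion gives

$$
[(T+s)^{-1}]_{11}-(T_{11}+s)^{-1}
=(T_{11}+s)^{-1}T_{12}[(T+s)^{-1}]_{22}T_{21}(T_{11}+s)^{-1}.
$$

The trace of the right side is at least $(\|T\|+s)^{-3}\|T_{21}\|_{\rm F}^2$. Integrating, and using $\log x=\int_0^\infty\{(1+s)^{-1}-(x+s)^{-1}\}\,ds$, we obtain

$$
\log\det T_{11}\ge\operatorname{tr}(H\log T)+c_1\|(I-H)TH\|_{\rm F}^2
$$

for a constant $c_1>0$. Apply $\|x\|_{\rm F}^2\ge2\operatorname{tr}(y^\top x)-\|y\|_{\rm F}^2$ with $x=(I-H)TH$ and $y=(I-H)T^\circ H$. This yields $F(t)-F(\eta)\ge S_{\Psi_t}(\eta)$, where

$$
\Psi_t(H)=\operatorname{tr}(H\log T)-\frac{\operatorname{tr}H}{n}\operatorname{tr}\log T
+c_1\operatorname{tr}\{T^\circ(I-H)(2T-T^\circ)H\}
$$

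is regular. By Lemma S2, (S2) and (D2),

$$
\mathsf ES_{\Psi_t}(\eta)=c_1\frac mn\|T^\circ\|_{\rm F}^2+O(1)\ge cr(t-\eta)^2-C.
$$

Apply Lemma S1 at the points of a grid with sufficiently small constant mesh, and interpolate using (S4). Outside an event of probability $Ce^{-c\sqrt r}$, for a constant $c_2>0$,

$$
F(t)-F(\eta)\ge c_2r\quad\text{for all }t\in\Theta\text{ with }|t-\eta|\ge\delta/4. \tag{S6}
$$

*Step 3: conclusion.* Let $\mathcal E$ be the event that (S5) and (S6) hold. On $\mathcal E$ we have $|\tilde\eta-\eta|<\delta/4$. The function $U$ has exactly one zero $t_0$ in $[\eta-\delta,\eta+\delta]$, and

$$
|t_0-\eta|\le2r^{3/4}/b\le Cr^{-1/4}\le\delta/8.
$$

Every other zero is at distance at least $3\delta/4$ from $\tilde\eta$, so $\hat\eta=t_0$. The mean value theorem, (S4) and (S5) give

$$
|\hat\eta-\eta|\le(1+Cr^{-1/4})\,|U(\eta)|/b\quad\text{on }\mathcal E.
$$

Lemma S3 now gives the stated bound. If $r\ge\log^5n$, then $\mathsf P(\mathcal E^c)=o(n^{-2})$. Since $\Theta$ is bounded, the last assertion follows. ∎

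**Proof of Theorem 3(a).** Let $q=\operatorname{rank}(Y^*-Y)$, and mark quantities computed from $Y^*$ with a star. Since $\Theta$ is bounded, we may assume that $q/r$ is below a small constant.

The subspace $\mathbb K=\{f:Y^*(f)=Y(f)\}$ has codimension $q$. For each $k$ and $t$, both $M_tY(\mathbb H_k)$ and $M_tY^*(\mathbb H_k)$ contain $M_tY(\mathbb H_k\cap\mathbb K)$ with codimension at most $q$. Their dimensions therefore differ by at most $q$, and their projectors differ by at most $2q$ in nuclear norm. It follows that

$$
|r^*-r|\le q,\qquad
\|H^*_{r^*}-H_r\|_*\le2q,\qquad
\|H_j^*-H_j\|_*\le3q\quad(j\le\min(r,r^*)).
$$

A regular function satisfies $|\Psi(H)|\le Cn$. The form of the weights then gives $|S^*_\Psi(t)-S_\Psi(t)|\le Cq$. In particular, by (3),

$$
|U^*(t)-U(t)|+|\dot F^*(t)-\dot F(t)|\le Cq\qquad(t\in\Theta).
$$

On $\mathcal E$, (S6) implies $F^*(t)>F^*(\eta)$ whenever $|t-\eta|\ge\delta/4$. Hence $|\tilde\eta^*-\eta|<\delta/4$.

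Since $\dot U\ge b/2$ on $[\eta-\delta,\eta+\delta]$, the continuous function $U^*$ has a zero there. All of its zeros in that interval lie within $2Cq/b\le\delta/8$ of $t_0$. They are within $\delta/2$ of $\tilde\eta^*$, while any other zero is at distance at least $3\delta/4$. Thus $|\hat\eta(Y^*)-t_0|\le2Cq/b$, and $b\ge cr$ completes the proof. ∎

**Proof of Corollary 1.** If $\mu$ is infinite-dimensional, an i.i.d. sequence almost surely leaves the span of each of its initial segments. Hence $r\to\infty$, which gives (a). Each new curve increases the rank with conditional probability at least $\gamma(\mu)$. Thus $\mathsf P\{r<\gamma(\mu)n/2\}\le e^{-\gamma(\mu)n/8}$, which gives (b). In (c), $r=n$ almost surely and $m_{n,n}=(n^2-1)/(3n)$. ∎

**Proof of Corollary 2.** At $t=\eta$, $p(t)$ is the permutation $p$-value of a statistic of the exchangeable vector $\varepsilon$. This gives the coverage statement.

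For any $t\in\Theta_0$, true or false, $M_tY$ is a collection of curves of rank $r$. Theorem 1 applies to a random ordering of this fixed collection, and Markov's inequality gives

$$
p(t)\le Ce^{-cr^{1/4}}+\frac{C}{nr\,|\hat\eta(Y)-t|^2}.
$$

Choose $r_0(\kappa)$ so that the first term is at most $\kappa/2$. ∎

### S4 Proof of Theorem 2

We may assume that $\bar\eta$ takes values in $[\eta_0-h,\eta_0+h]$, so the loss is bounded. Give the parameter $t$ the prior density $h^{-1}\cos^2\{\pi(t-\eta_0)/(2h)\}$ on this interval. For a smooth model with Fisher information at most $I_0$, the van Trees inequality bounds the Bayes risk below by $(I_0+\pi^2/h^2)^{-1}$ (Gill and Levit, 1995).

*Step 1: reduction to nested spans.* This is the Hunt–Stein argument (Kiefer, 1957). Let $Z$ be an $n\times r$ standard Gaussian matrix. Let $R$ be an independent diagonal matrix whose entries have i.i.d. $N(0,\sigma^2)$ logarithms, with $\sigma=r^{-1/4}$. Let $L$ be upper triangular with positive diagonal. Take the rows of $RZL$ as the first $r$ basis coefficients of the innovations, and set the other coefficients to zero.

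Write the QR decomposition $M_t^{-1}RZ=Q\Lambda$. The data are $X=Q(\Lambda L)$. The group of matrices $L$ is solvable, hence amenable. There are therefore probability measures $\nu_k$ on it such that $\|\Lambda\nu_k-\nu_k\|_{\rm TV}\to0$ for every $\Lambda$ (Bondar and Milnes, 1981).

Draw $L$ from $\nu_k$, independently of everything else. By dominated convergence, the total variation distance between the laws of $(t,Q,\Lambda L)$ and $(t,Q,L)$ tends to zero. The maximal risk is thus at least the Bayes risk based on $Q$ alone.

*Step 2: infinite rank.* When $r=n$, the class $\mathcal P_n$ requires covariances of infinite rank. For $j>n$, let the $j$th coefficient vector of the innovations be

$$
2^{-j}R(ZL\beta_j+a2^{-j}z_j),
$$

where $a>0$ and the $\beta_j,z_j$ are independent standard Gaussian vectors in $\mathbb R^n$. The $\beta_j$ are part of the prior. For almost every $(L,\beta)$, the innovations are conditionally i.i.d. with law in $\mathcal P_n$. The additional data vectors are

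$$
2^{-j}X\{\beta_j+a2^{-j}(ZL)^{-1}z_j\},\qquad j>n. \tag{S7}
$$

Given all variables other than $\beta$, the sequence in braces is a shift of a standard Gaussian sequence. The shift has $\ell^2$ norm $O(a)$. As $a\to0$, the joint law of the parameter and the data therefore converges in total variation to its value at $a=0$. At that value the additional vectors carry no information beyond $X$. The conclusion of Step 1 is unchanged.

*Step 3: the information in $Q$.* Suppose that $Q$ is the orthogonal factor of $M^{-1}Z$, where $M$ is fixed and invertible. In QR coordinates, Lebesgue measure is proportional to $\prod_j\Lambda_{jj}^{n-j}\,d\Lambda\,dQ$ (Muirhead, 1982, Theorem 2.1.13).

Write $Q^\top M^\top MQ=K^\top K$ with $K$ upper triangular and of positive diagonal. Integrate out $\Lambda$ by the substitution $\Lambda\mapsto K\Lambda$, whose Jacobian is $\prod_jK_{jj}^{r-j+1}$. The density of $Q$ with respect to the uniform law is

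$$
|\det M|^r\prod_{j=1}^rK_{jj}^{-(n+r+1-2j)}
=|\det M|^r\prod_{j=1}^r\det(Q_j^\top M^\top MQ_j)^{-n\omega_j/2},
$$

where $Q_j$ consists of the first $j$ columns of $Q$.

Along a path with $\dot MM^{-1}=B$, the score is $-n\operatorname{tr}[B\{\Phi-(r/n)I\}]$. Here $\Phi$ is built from the column spans of $Z$, so its law is orthogonally invariant. The traceless symmetric matrices form an absolutely irreducible representation of the orthogonal group, of dimension $(n-1)(n+2)/2$. Let $B_0$ be the traceless symmetric part of $B$. By Schur orthogonality and (S2), the information is

$$
\frac{2n^2m\|B_0\|_{\rm F}^2}{(n-1)(n+2)}\le2m\|B_0\|_{\rm F}^2. \tag{S8}
$$

*Step 4: the random scales hide the diagonal.* Let $g(t)=\int_{\eta_0}^t\operatorname{diag}(G_s)\,ds$, viewed as a diagonal matrix. Reveal $\xi=\log R-g(t)$ along with $Q$. This can only lower the Bayes risk. The information in $\xi$ is

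$$
\|\operatorname{diag}G_t\|_{\rm F}^2/\sigma^2\le Cn\sqrt r.
$$

Given $\xi$, Step 3 applies with $M=e^{-\xi-g(t)}M_t$, for which $B=R^{-1}G_t^\circ R$. Since $\mathsf E(R_{kk}/R_{ii}-1)^2\le C\sigma^2$, we have $\mathsf E\|B-G_t^\circ\|_{\rm F}^2\le Cn\sigma^2$. By (S3), (S8) and the bound on $\dot A_t$, the total information is at most

$$
2m(1+C\sigma+Ch)\|A_{\eta_0}\|_{\rm F}^2+Cn\sqrt r
\le(1+Cr^{-1/4}+Ch)\,\mathcal I_{n,r}(\eta_0).
$$

The van Trees inequality proves the bound. If $G_t$ has constant diagonal, take $R=I$ and apply (S8) directly, with $B_0=(G_t^s)^\circ$. ∎

### S5 Proof of Theorem 3(b)

The key fact is that a small change of covariance in all directions can be produced by a perturbation of small rank.

**Lemma S4.** *Let $S$ be positive definite with $\|\log S\|\le\delta\le1$. There is a coupling of two $n\times n$ standard Gaussian matrices $Z,Z'$ such that, with probability at least $1-C/n$,*

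$$
\operatorname{rank}(Z-SZ')\le C(n\delta+\log^2n).
$$

*Proof. Step 1: counting singular values.* Let $Z$ be $k\times n$ standard Gaussian with $k\le n$. We claim that, with probability at least $1-Cn^{-2}$, every interval $[s,e^\delta s]$ with $s>0$ contains at most

$$
\ell=\lceil C(n\delta+\log n)\rceil
$$

singular values of $Z$. We follow the resolvent argument of Erdős, Schlein and Yau (2009).

We may assume that $\delta\ge1/n$. Except with probability $e^{-cn}$, we have $\|Z\|\le3\sqrt n$. It then suffices to treat the $O(n)$ intervals $(x-v,x+v]$, where $v=6\delta\sqrt n$ and $x\le3\sqrt n+v$ is a positive multiple of $v$.

Fix one such interval, let $N$ be the number of singular values in it, and put

$$
\mathcal Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad z=x+\mathrm iv.
$$

Then $N\le2v\operatorname{Im}\operatorname{tr}(\mathcal Z-z)^{-1}$. Delete row and column $i$ of $\mathcal Z$. By interlacing, the minor has $N_i\ge N-1$ eigenvalues in the interval. The corresponding eigenvectors are pairs of left and right singular vectors, divided by $\sqrt2$.

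The Schur complement formula therefore gives

$$
|[(\mathcal Z-z)^{-1}]_{ii}|\le4v/\chi_i,
$$

where $\chi_i$ is the squared norm of the projection of the deleted Gaussian vector onto these singular vectors. Given the minor, $\chi_i$ is chi-squared with $N_i$ degrees of freedom. Thus $\mathsf P(N_i\ge C\log n,\ \chi_i<N_i/2)\le n^{-5}$.

Take a union bound over $i$ and the intervals. Outside the exceptional event, either $N\le C\log n+1$ or $N(N-1)\le32nv^2$. This proves the claim.

*Step 2: scalar factors.* This step is a case of the inverse interlacing construction of Thompson (1976). Write $Z=O_1\Sigma O_2^\top$, where $\Sigma=\operatorname{diag}(s_1,\dots,s_k)$ has decreasing entries. The frames $O_1,O_2$ may be taken uniform and independent of each other and of $\Sigma$.

On the event of Step 1, $s_i>e^\delta s_{i+\ell}$. Within each residue class modulo $\ell$, the numbers $e^{2\delta}s_i^2$ and $s_i^2$ therefore interlace. Let $\Sigma_a$ be the diagonal block of one class. By the converse of rank-one interlacing (Horn and Johnson, 2013, Section 4.3), there is a vector $u$ such that $\Sigma_a^2+uu^\top$ has the eigenvalues of $e^{2\delta}\Sigma_a^2$.

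Put $w=\Sigma_a^{-1}u$. The matrix $\Sigma_a(I+ww^\top)^{1/2}$ has the singular values of $e^\delta\Sigma_a$ and differs from $\Sigma_a$ by rank one. Assembling the blocks gives a matrix $\Sigma'$ with the singular values of $e^\delta\Sigma$ and with $\operatorname{rank}(\Sigma'-\Sigma)\le\ell$. Off the event of Step 1, set $\Sigma'=e^\delta\Sigma$.

Since $\Sigma'$ depends only on $\Sigma$, invariance of the frames shows that $Z'=e^{-\delta}O_1\Sigma'O_2^\top$ is standard Gaussian. On the event of Step 1, $\operatorname{rank}(Z-e^\delta Z')\le\ell$. Exchanging $Z$ and $Z'$ handles the factor $e^{-\delta}$.

*Step 3: general $S$.* After a rotation, $S$ is diagonal. Binary expansion of the diagonal entries gives

$$
\log S=-\delta I+\sum_{l\ge0}2^{-l}\delta E_l,
$$

where each $E_l$ is diagonal with entries in $\{0,1\}$. Apply Step 2 to the factor $e^{-\delta}$. Then, for each $l\le2\log_2n$, apply it to the rows selected by $E_l$, leaving the other rows unchanged.

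Compose these couplings. The ranks add to at most $C(n\delta+\log^2n)$, and the failure probabilities add to $O(n^{-2}\log n)$. The omitted part of $\log S$ has norm $O(n^{-2})$. Its effect on the Gaussian matrix has Kullback–Leibler divergence $O(n^{-2})$, and hence total variation $O(1/n)$. A maximal coupling accounts for it. ∎

To prove Theorem 3(b), choose $\eta_0,\eta_1\in\Theta_0$ with $\eta_1-\eta_0=c'q/n$, where $c'$ is a small constant. Write the polar decomposition $M_{\eta_0}M_{\eta_1}^{-1}=SO$. By (D1), $\|\log S\|\le Cc'q/n$. With $Z,Z'$ from Lemma S4, put

$$
X^{(0)}=M_{\eta_0}^{-1}Z,\qquad X^{(1)}=M_{\eta_1}^{-1}O^\top Z'.
$$

These are coefficient matrices from model (1) at $\eta_0$ and $\eta_1$. Their difference $M_{\eta_0}^{-1}(Z-SZ')$ has rank at most $q$ with probability at least $1-C/n$.

Append further coefficients as in (S7), with $R=L=I$. At $a=0$, using the same $\beta_j$ for both matrices leaves the rank of their difference unchanged. For small $a>0$, each law changes arbitrarily little in total variation. Given $\beta$, the innovations are then i.i.d. Gaussian with covariance of infinite rank. We can therefore couple the two mixtures over $\beta$ so that the data differ by rank at most $q$ with probability at least $2/3$.

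Under $\eta_0$, replace the data by their coupled partner whenever the rank constraint allows it. Under $\eta_1$, leave the data unchanged. The two observed laws are within $1/3$ in total variation. Under one of them, any estimator errs by at least $(\eta_1-\eta_0)/2$ with probability at least $1/3$. The same then holds for some fixed $\beta$. ∎

### S6 Proof of Theorem 4

*The estimator.* Let $d=(\Delta+1)^4$, which bounds the size of every graph ball of radius four. Put $p_0=1/(4d)$ and $\theta=1/(8d^2)$. Write $\|x\|_0$ for the number of nonzero entries of $x$, and define

$$
s_j(t)=\min\{\|M_tY(f)\|_0:f\in\mathbb H_j,\ Y(f)\ne0\},
$$

with $\min\varnothing=\infty$. If some $j\le\log n$ satisfies $\min_{t\in\Theta}s_j(t)\le\theta n$, let $J$ be the first such index and let $\eta^\dagger$ minimize $s_J$. Otherwise put $\eta^\dagger=\hat\eta$.

For $f\in\mathbb H$, write $x=\varepsilon(f)$, $x'=M_tY(f)$ and $p_f=\mathsf P(x_1\ne0)$. The filters commute, so

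$$
M_\eta x'=M_tx. \tag{S9}
$$

Call location $i$ *isolated* if $x_i\ne0$ and $x$ vanishes at all other locations within distance four of $i$.

*Step 1: a uniform law of large numbers.* Consider the counts $\|x\|_0$, $\|M_tx\|_0$ and the number of isolated locations. Each differs from its expectation by $o_p(n)$, uniformly over $t\in\Theta$ and $f\in\mathbb H_j$ with $j=\lfloor\log n\rfloor$.

Indeed, the indicators being summed are determined by the zero pattern of $2n$ polynomials of degree at most two in $j+1$ variables. There are at most $\binom{4n+j+1}{j+1}$ such patterns (Rónyai, Babai and Ganapathy, 2001). Split the locations into a bounded number of classes, within each of which the balls of radius four are disjoint. The summands in a class are independent. Symmetrization and the maximal inequality for a finite class bound the expected supremum by $O(\sqrt n\log n)$.

*Step 2: a wrong parameter destroys sparsity.* Let $t\ne\eta$, and write $v_{ik}$ for the entries of $D^{-1}W$.

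Suppose first that $p_f\le p_0$. If $i$ is isolated, then $x'$ has at least two nonzero entries within distance two of $i$. To prove this, suppose that it has at most one, with value $a$ at location $k$. Equation (S9) at $i$ forces $k=i$ or $k$ adjacent to $i$.

- If $k=i$, then $a=x_i$, and (S9) at a neighbor of $i$ gives $t=\eta$.
- If $k$ is adjacent to $i$, then (S9) at $i$ and $k$ gives $x_i=-\eta v_{ik}a$ and $a=-tv_{ki}x_i$. Thus $\eta tv_{ik}v_{ki}=1$, which is impossible.

The balls of radius two around isolated locations are disjoint. The expected number of isolated locations is at least $np_f(1-p_0)^d\ge\frac34np_f$. Hence $\|x'\|_0\ge\frac32np_f-o_p(n)$.

Suppose next that $p_f>p_0$. We claim that $\mathsf P\{(M_tx)_i\ne0\}\ge p_0$. If no atom of $x_i$ has mass above $1-p_0$, this follows by conditioning on the neighbors. Otherwise there is such an atom $a$, and it is nonzero. With probability at least $3/4$, location $i$ and all its neighbors take the value $a$, and then $(M_tx)_i=(1-t)a\ne0$. By (S9),

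$$
\|x'\|_0\ge\|M_tx\|_0/d\ge2\theta n-o_p(n).
$$

*Step 3: conclusion.* Let $a_j=\inf\{p_f:f\in\mathbb H_j,\ p_f>0\}$. Indices for which this set is empty can be ignored, since then $s_j\equiv\infty$ almost surely. The map $f\mapsto p_f$ is lower semicontinuous by Fatou's lemma. It depends only on the direction of $f$ modulo the subspace $\{f:p_f=0\}$. Compactness therefore gives $a_j>0$.

Let $j_*$ be the first $j$ with $a_j<\theta$, or infinity if there is none. Then $\inf_{j\le j_*}a_j>0$. Uniformly over $j\le\min(j_*,\log n)$, Steps 1 and 2 give

$$
s_j(\eta)\le na_j+o_p(n),\qquad
\inf_{t\ne\eta}s_j(t)\ge n\min(\tfrac32a_j,\,2\theta)-o_p(n).
$$

If $j_*<\infty$, the first inequality shows that $J$ exists and $J\le j_*$ with probability tending to one. In all cases, the two inequalities imply

$$
\mathsf P(J\text{ exists and }\eta^\dagger\ne\eta)\to0. \tag{S10}
$$

If $\gamma(\mu)>0$, then (S10) and Corollary 1(b) give $\eta^\dagger-\eta=O_p(1/n)$.

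If $\gamma(\mu)=0$, choose a finite-dimensional subspace $V$ with $\mu(V)>1-\theta$. Because $\mu$ is infinite-dimensional, the codimension of $\{f\in\mathbb H_j:p_f=0\}$ in $\mathbb H_j$ tends to infinity. Once it exceeds $\dim V$, some $f\in\mathbb H_j$ is orthogonal to $V$ and has $p_f>0$. For this $f$ we have $p_f<\theta$, so $j_*<\infty$. Hence $\mathsf P(\eta^\dagger=\eta)\to1$. ∎
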